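# The Price of Regeneration in MCMC Simulation, with Application to the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The artificial-atom method of Brockwell and Kadane makes a Markov chain Monte Carlo sampler regenerative by inserting, after each iteration, a step which sometimes replaces the state by an independent draw. We ask how much this can degrade the sampler. When an iteration is a sweep of $d$ reversible updates with non-negative spectrum, as in the Gibbs sampler, we find the exact worst-case factor by which the asymptotic variance of a square-integrable function can grow. It is $(1+\sqrt2)/2$ for one update, about $3.48$ for two, and asymptotic to $4d^2/\pi^2$. For every $d\ge2$ it is approached by Gibbs samplers on finite spaces with arbitrarily rare regenerations. A loss with the same asymptotics occurs for certain normal targets, even when the inserted draws come exactly from the target. For general kernels no finite factor exists. Exploration is more robust: for every kernel, the worst-case expected hitting time of any set at most doubles, which is sharp, and the singular-value relaxation time at most triples.

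**Keywords:** regenerative simulation, artificial atom, asymptotic variance, Gibbs sampler, Peskun ordering, hitting times, relaxation time

## 1 Introduction

A Markov chain Monte Carlo (MCMC) run which splits into independent tours is easier to use than one which does not. Standard errors can be computed from the tours (Mykland et al., 1995), the sampler can be retuned between them (Gilks et al., 1998), and they can be simulated in parallel. Brockwell and Kadane (2005) showed how to obtain such tours from an arbitrary sampler by wrapping it in a Metropolis-Hastings step to and from an artificial atom. Related constructions include the Restore process of Wang et al. (2021) and the teleportation sampler of Douc et al. (2022), which contains the wrapper as a special case.

Unlike splitting, wrapping changes the chain. Brockwell and Kadane warn that it need not cure a badly mixing kernel, and Douc et al. give conditions under which teleportation produces geometric ergodicity. The opposite question does not appear to have been raised. If a working sampler is wrapped only to obtain tours, how much worse can it become?

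One might expect no loss at all, since the wrapper only adds moves which preserve the target and forget the past. The comparison theorem of Peskun (1973) and Tierney (1998) does not apply, however, because the wrapped chain is rarely reversible. The closest result is that of Maire et al. (2014); see also Andrieu (2015). They extend Peskun's ordering to two alternating reversible kernels when the state is recorded after each of them. Their Remark 19 shows, with an almost periodic two-state chain, that the ordering can fail if only every second state is recorded, as it is by the wrapper. That example leaves open the behaviour of Gibbs updates, which have no negative spectrum. Quantitative results for sweeps of many updates (He et al., 2016; Chlebicka et al., 2023; Kwon et al., 2026; Kwon, 2026) compare different scans of the same updates, and do not treat regeneration.

In this paper we determine the worst-case loss of precision exactly, for sweeps of any number of updates with non-negative spectrum. The upper bound uses only the fact that the regeneration step is a positive operator. The harder part is to show that a step as special as regeneration can do all the damage which this bound allows. We do so with Gibbs samplers built from almost invariant subsets of the affine group of the line. We also show that the renewal structure of the wrapper does protect hitting times and relaxation times, for every kernel.

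Section 2 describes the wrapped chain and states the main theorem. Section 3 treats reversible kernels and the speed of exploration. Section 4 contains examples, and Section 5 discusses the scope of the results. Proofs are collected in Appendix A.

## 2 The Wrapped Chain

Let $P$ be a Markov kernel on $E$ with invariant distribution $\pi$. Algorithm 3.1 of Brockwell and Kadane (2005) requires a re-entry density $\phi$ and a constant $k>0$. We take the densities $\pi$ and $\phi$ to be positive on $E$, and absorb the normalizing constant of $\pi$ into $k$.

After each transition of $P$, the algorithm sends the new state $x$ to the artificial atom with probability
$$a(x)=\min\{1,\,k\phi(x)/\pi(x)\}.$$
It leaves the atom by accepting a draw from $\phi$, and the accepted draw has distribution $\nu(dx)=a(x)\pi(dx)/\pi(a)$, where $\pi(a)=\int a\,d\pi$. Once the visits to the atom are deleted, what remains is a chain $\{Z_t\}$ with kernel
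$$Q=PR,\qquad R(x,\cdot)=(1-a(x))\,\delta_x+a(x)\,\nu. \tag{1}$$
We call this the *wrapped chain*. Its tours have mean length $1/\pi(a)$. Every measurable $a:E\to(0,1]$ can occur, as one sees by taking $\phi=\nu$ and $k=\pi(a)$.

Let $\{X_t\}$ be the chain with kernel $P$. For $h\in L^2(\pi)$, put
$$\sigma_P^2=\lim_{n\to\infty}\frac1n\operatorname{Var}_\pi\sum_{t=0}^{n-1}h(X_t),\qquad \sigma_Q^2=\lim_{n\to\infty}\frac1n\operatorname{Var}_\pi\sum_{t=0}^{n-1}h(Z_t). \tag{2}$$
Statements involving these limits are made for those $h$ for which they exist. This is every $h$ if, for example, $P$ has norm less than one on functions of mean zero. Both chains apply $P$ once per recorded state, so $\sigma_Q^2/\sigma_P^2$ is the factor by which wrapping reduces the precision per iteration.

Call a kernel *positive* if it is $\pi$-reversible and its spectrum on $L^2(\pi)$ is non-negative. Gibbs updates are positive, being projections, and so are independence Metropolis-Hastings updates (see Liu, 1996). A *sweep of length $d$* is a product $P=P_d\cdots P_1$ of positive kernels. It is a *$d$-coordinate Gibbs sampler* if $E$ is contained in a product of $d$ sets and $P_i$ redraws coordinate $i$ from its full conditional.

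For $0<\theta<1$, let $\lambda_d(\theta)$ be the largest eigenvalue of the symmetric $d\times d$ matrix with entries
$$M_{ij}(\theta)=\frac1{d+1}\left[1+\frac{i(d+1-j)}{\theta}+\frac{(i+1)(d-j)}{1-\theta}\right],\qquad i\le j, \tag{3}$$
and define
$$\Gamma_1=\frac{1+\sqrt2}{2},\qquad \Gamma_d=\min_{0<\theta<1}\lambda_d(\theta)\quad(d\ge2).$$
Our main result identifies these numbers as the worst-case price of regeneration.

**Theorem 2.1**

1. *If $P$ is a sweep of length $d$, then $\sigma_Q^2\le\Gamma_d\,\sigma_P^2$ for all $\phi$ and $k$, and all $h\in L^2(\pi)$ for which the limits (2) exist.*
2. *For every $d\ge2$ and $\varepsilon>0$, there are an ergodic $d$-coordinate Gibbs sampler on a finite space and a choice of $\phi$, $k$ and $h$ such that $\sigma_Q^2/\sigma_P^2>\Gamma_d-\varepsilon$ and the mean tour length exceeds $1/\varepsilon$. For $d=1$ the same holds with a positive kernel on four states.*
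3. *The constants satisfy*
$$\frac1{\sin^2(\pi/(2d))}\le\Gamma_d\le\frac1{\sin^2(\pi/(2d+2))}.$$

In particular $\Gamma_d\sim4d^2/\pi^2$. Table 1 gives the first values. The non-adaptive sampler used by Brockwell and Kadane for their dugong data consists of three Gibbs updates and one independence update, so it falls under $d=4$.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Gamma_d$ | 1.21 | 3.48 | 6.41 | 10.12 |

Table 1: Worst-case variance inflation for a sweep of length $d$, to two decimal places.

## 3 Further Comparisons

We now consider kernels which need not be sweeps.

### 3.1 Reversible Kernels

If $P$ itself is reversible, the loss is always small on an additive scale.

**Theorem 3.1** *Let $P$ be reversible, let $h$ have variance one under $\pi$, and let $\rho$ be the lag-one autocorrelation of the stationary sequence $h(X_t)$. Then*
$$\sigma_Q^2\le\frac12\left\{1+\sigma_P^2+\sqrt{(1+\sigma_P^2)(\sigma_P^2-1-2\rho)}\right\}\le\sigma_P^2+\frac{1-\rho}{2}.$$
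*If $\rho\ge0$, then also $\sigma_Q^2\le\Gamma_1\sigma_P^2$.*

Thus wrapping a reversible sampler adds at most one iteration to any integrated autocorrelation time.

### 3.2 Kernels Which Lose Nothing

The possibility of some loss is not confined to special examples. Write $\Pi$ for the kernel which draws independently from $\pi$.

**Proposition 3.2** *Let $E$ be finite and $P$ irreducible. Then $\sigma_Q^2\le\sigma_P^2$ for all $\phi$, $k$ and $h$ if and only if $P=cI+(1-c)\Pi$ for some $c\in[0,1)$.*

### 3.3 Exploring the State-Space

A different concern is that a poor re-entry density might keep recalling the chain before it reaches an important region. This effect is limited by an absolute constant. Let $\tau_A$ be the first time $t\ge0$ at which a chain is in $A$.

**Theorem 3.3** *Let $P$ be any $\pi$-invariant kernel, let $A$ be measurable, and put $H=\sup_x\mathbb E_x^P\tau_A$. Then, for all $\phi$, $k$ and $x$,*
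$$\mathbb E_\nu^Q\tau_A\le H\qquad\text{and}\qquad\mathbb E_x^Q\tau_A\le\mathbb E_x^P\tau_A+H\le2H.$$

There is a companion result in $L^2$. Let $\gamma(P)$ be the infimum of $\|(I-P)g\|$ over functions $g$ with mean zero and norm one in $L^2(\pi)$. Chatterjee (2023) calls $1/\gamma(P)$ the relaxation time, and shows for finite chains that it is the time scale on which empirical averages converge. See Eberle and Lörler (2026) for further developments.

**Theorem 3.4** *For every $\pi$-invariant kernel $P$ and all $\phi$ and $k$, $\gamma(Q)\ge\gamma(P)/3$.*

If $P$ switches between two states with probability close to one and $a\equiv1$, then the hitting time and the relaxation time both nearly double. So the factor 2 in Theorem 3.3 is sharp, and the best factor in Theorem 3.4 lies between 2 and 3.

In the limiting case where $a$ is an indicator function, wrapping amounts to collapsing a set to a point. This is a classical operation for reversible chains (Aldous and Fill, 2002), but neither theorem requires reversibility.

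## 4 Examples

### 4.1 Four States

This example proves part 2 of Theorem 2.1 for $d=1$. Under $\pi$, a state consists of a uniform sign $s=\pm1$ and an independent label, which is "light" with probability $\epsilon$ and "heavy" otherwise. With probability $\kappa\epsilon$ the kernel $P$ redraws the whole state, and otherwise it redraws only the label. It is a mixture of projections, and hence positive.

On light states set $h=-s$ and $a=1$. On heavy states set $h=(1+m)\epsilon s$ and $a=\epsilon^2$. For any function $g$ which is odd in $s$,
$$Pg=(1-\kappa\epsilon)\,\pi(gs)\,s,\qquad Rg=(1-a)g.$$
Summing the resulting geometric series of autocovariances gives, as $\epsilon\to0$,
$$\frac{\sigma_P^2}{\epsilon}\to1+\frac{2m^2}{\kappa},\qquad\frac{\sigma_Q^2}{\epsilon}\to1+\frac{2m(1+m)}{1+\kappa}.$$
For $m=1/\sqrt2$ and $\kappa=1+\sqrt2$ these limits are $\sqrt2$ and $1+1/\sqrt2$, so the variance ratio tends to $\Gamma_1$. The mean tour length tends to infinity.

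### 4.2 Regression with Perfect Re-entry

A large loss cannot always be blamed on the choice of $\phi$. Take $\phi=\pi$ and $k<1$, so that after each sweep the state is replaced, with probability $k$, by an exact independent draw from the target.

Let $d\ge2$ and $b_j=\sin((2j-1)\pi/(2d))$. Give the coefficients $x_1,\dots,x_d$ of a normal linear model independent $N(0,1/\delta)$ priors. Suppose that $\sum x_j$ and $\sum b_jx_j$ are observed with precisions $1$ and $\epsilon$, and that both observations are zero. The posterior is centred normal with precision matrix
$$\Lambda=\mathbf 1\mathbf 1^T+\epsilon\,bb^T+\delta I.$$
Let $P$ be its Gibbs sampler, and let $h(x)=b^T\Lambda x$, which is a linear combination of the two fitted values.

**Proposition 4.1** *In this example,*
$$\lim_{\epsilon\to0}\ \lim_{k\to0}\ \lim_{\delta\to0}\ \frac{\sigma_Q^2}{\sigma_P^2}=\frac1{\sin^2(\pi/(2d))}.$$

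With ten coefficients, occasional perfect samples can therefore multiply the asymptotic variance by more than forty. The autocovariance at lag $t$ is simply multiplied by $(1-k)^t$, and this removes negative correlations at long lags on which the Gibbs sampler was relying.

### 4.3 Two Reflections

Positivity cannot be dropped from Theorem 2.1, even at the cost of an additive term as in Theorem 3.1. Let $\pi$ be uniform on $\mathbb Z_n$, $n\ge7$. The reflections $x\mapsto-x$ and $x\mapsto1-x$ are reversible, and their product is a rotation. To make the product ergodic, mix one reflection with $\Pi$, giving $\Pi$ weight $1-r$. For $h(x)=\sqrt2\cos\omega x$, with $\omega=2\pi/n$,
$$\sigma_P^2=\frac{1-r^2}{1-2r\cos\omega+r^2},$$
which tends to zero as $r\to1$. Wrapping with $\phi=\pi$ and $k=\omega$ replaces $r$ by $r(1-\omega)$. The limit of $\sigma_Q^2$ as $r\to1$ is then asymptotic to $1/\omega$ for large $n$, although $h$ has variance one.

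## 5 Discussion

The artificial atom is safe as far as hitting and relaxation times are concerned, and it costs little precision when the original kernel is reversible. In that case even the small loss can be removed by averaging $h$ over the states both before and after the step $R$. This follows, under their summability condition, from Theorem 4 of Maire et al. (2014) applied to the pairs $(P,R)$ and $(P,I)$.

For systematic sweeps the position is different. Neither long tours nor an accurate re-entry density gives a guarantee which is uniform in $d$. Also, a standard error computed from the tours describes the wrapped chain, and may greatly overstate the asymptotic error of the original one.

These are worst-case statements about long runs. Our extremal targets are nearly degenerate, and we do not claim that losses of this size are typical. We have not counted the work done at the atom, nor allowed $P$, $\phi$ or $k$ to adapt. Two constants remain undetermined: the best factor in Theorem 3.4, and the exact analogue of $\Gamma_d$ under the restriction $\phi=\pi$, which lies between $1/\sin^2(\pi/(2d))$ and $\Gamma_d$.

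## A Appendix

Inner products and norms of functions are those of $L^2(\pi)$, and $L_0^2$ is the subspace of functions with mean zero. We write $f=h-\pi(h)$. The kernel $R$ is positive, since
$$\langle g,Rg'\rangle=\pi((1-a)gg')+\pi(ag)\,\pi(ag')/\pi(a).$$

### A.1 The Poisson Equation

**Lemma A.1** *Suppose that $f=(I-P)g=(I-Q)\tilde g$ with $g,\tilde g\in L^2(\pi)$, and put $u=R\tilde g$. Then*
$$\sigma_P^2=2\langle f,g\rangle-\|f\|^2,\qquad\sigma_Q^2=\|f\|^2+2\langle f,Pu\rangle,\qquad\langle f-(I-P)u,u\rangle\ge0. \tag{4}$$

**Proof:** The sum $\sum_{t<n}f(X_t)$ differs by $g(X_0)-g(X_n)$ from the martingale $\sum_{t=1}^n[g(X_t)-Pg(X_{t-1})]$. Hence $\sigma_P^2=\|g\|^2-\|Pg\|^2=2\langle f,g\rangle-\|f\|^2$. The same formula for $Q$, with $\tilde g=f+Pu$, gives the second identity. Finally $f-(I-P)u=(I-R)\tilde g$, and $R(I-R)$ is positive semidefinite. $\Box$

In proving upper bounds we may assume that $P$ has norm less than one on $L_0^2$, so that $g$ and $\tilde g$ exist. To see this, let $0<r<1$ and replace $P$ by $rP+(1-r)\Pi$. This preserves reversibility. It also preserves the property of being a sweep of length $d$, since it amounts to the same replacement in $P_1$. The wrapped kernel becomes $rQ+(1-r)\Pi$.

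For either chain, let $c_t$ denote the original autocovariances and $V_n$ the original variance of a sum of $n$ terms. The new asymptotic variance is
$$c_0+2\sum_{t\ge1}r^tc_t=(1-r)^2\sum_{n\ge1}nr^{n-1}\,\frac{V_n}{n}.$$
This weighted average tends to $\lim V_n/n$ as $r\to1$, so the bounds pass to the limit.

**Proof of Theorem 3.1:** The form $\mathcal E(g,g')=\langle(I-P)g,g'\rangle$ is symmetric and positive semidefinite. The inequality in (4) says that $\mathcal E(2u-g,2u-g)\le\mathcal E(g,g)$. By the Cauchy-Schwarz inequality,
$$\sigma_Q^2=1+\mathcal E(Pg,g)+\mathcal E(Pg,2u-g)\le1+\mathcal E(Pg,g)+\sqrt{\mathcal E(Pg,Pg)\,\mathcal E(g,g)}.$$
Using $Pg=g-f$, we find
$$\mathcal E(g,g)=\frac{\sigma_P^2+1}{2},\qquad\mathcal E(Pg,g)=\frac{\sigma_P^2-1}{2},\qquad\mathcal E(Pg,Pg)=\frac{\sigma_P^2-1}{2}-\rho.$$
This proves the first bound, and the second follows from the arithmetic-geometric mean inequality. When $\rho\ge0$, use $1+\sqrt{\sigma_P^4-1}\le\sqrt2\,\sigma_P^2$ in the first bound. $\Box$

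**Proof of Proposition 3.2:** If $P=cI+(1-c)\Pi$ with $c\in[0,1)$, then $\langle f,Q^tf\rangle=c^t\langle f,R^tf\rangle\le\langle f,P^tf\rangle$, so there is no loss.

Conversely, suppose that there is never a loss. Work on $L_0^2$ and put $U=(I-P)^{-1}$. As $a$ tends to the indicator of a pair $\{x,y\}$, $I-R$ tends to the projection on the unit vector $e=e_{xy}$ proportional to $1_x/\pi(x)-1_y/\pi(y)$. By (4) and the formula for the inverse of a rank-one perturbation,
$$\sigma_P^2-\sigma_Q^2\to\frac{2\langle f,UPe\rangle\langle f,U^*e\rangle}{\langle e,Ue\rangle}.$$
The denominator is at least $1/2$, by the first identity in (4). Since the limit is non-negative for all $f$, we have $UPe_{xy}=c_{xy}U^*e_{xy}$ with $c_{xy}\ge0$.

For distinct $x,y,z$, the vector $e_{xz}$ is a combination of $e_{xy}$ and $e_{yz}$ with non-zero coefficients. So all the $c_{xy}$ have a common value $c$, and $U-I=UP=cU^*$. Subtracting the adjoint equation gives $U=U^*$. Hence $(1-c)U=I$, so that $c<1$ and $P=cI$ on $L_0^2$. $\Box$

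### A.2 The Upper Bound for a Sweep

For vectors $\xi_1,\dots,\xi_d,\eta_1,\dots,\eta_d$ in a real Hilbert space, write $S_i=\xi_1+\dots+\xi_i$ and $T_i=\eta_1+\dots+\eta_i$, with $S_0=T_0=0$. Define
$$F(\xi,\eta)=\|S_d\|^2-2\sum_{j=1}^d\langle S_{j-1},\eta_j\rangle,\qquad G(\xi,\eta)=2\sum_{i=1}^d\langle\xi_i-\eta_i,T_i\rangle.$$
Let $\mathbf v=(\eta_1,\dots,\eta_d,-T_d)$, whose entries sum to zero. Let $\mathbf s$ and $\mathbf s'$ be the $(d+1)$-tuples $(S_0,\dots,S_{d-1},S_d)$ and $(S_0,\dots,S_{d-1},0)$, each centred by subtracting the average of its entries. The identities
$$\sum_i\langle\xi_i,T_i\rangle=\sum_j\langle S_d-S_{j-1},\eta_j\rangle,\qquad2\sum_i\langle\eta_i,T_i\rangle=\sum_i\|\eta_i\|^2+\|T_d\|^2 \tag{5}$$
show that
$$F=\|S_d\|^2-2\langle\mathbf s',\mathbf v\rangle,\qquad G=\|\mathbf s\|^2-\|\mathbf v+\mathbf s\|^2. \tag{6}$$

For $i\le j$, the $(i,j)$ entries of the quadratic forms $\|\mathbf s\|^2$ and $\|\mathbf s'\|^2$ in $\xi$ are $i(d+1-j)/(d+1)$ and $(i+1)(d-j)/(d+1)$. Therefore
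$$\sum_{i,j}M_{ij}(\theta)\langle\xi_i,\xi_j\rangle=\frac{\|S_d\|^2}{d+1}+\frac{\|\mathbf s\|^2}{\theta}+\frac{\|\mathbf s'\|^2}{1-\theta}. \tag{7}$$
Put $\mu=(1-\theta)/\theta$. Completing the square in $\mathbf v$, and using $\|\mathbf s-\mathbf s'\|^2=d\|S_d\|^2/(d+1)$, we obtain
$$F+\mu G=\sum_{i,j}M_{ij}(\theta)\langle\xi_i,\xi_j\rangle-\mu\|\mathbf v+\mathbf s+\mathbf s'/\mu\|^2. \tag{8}$$

**Proof of Theorem 2.1, part 1:** Take $g$ and $u$ from Lemma A.1. Let $g_0=g$ and $g_i=P_ig_{i-1}$, and call $\xi_i=g_{i-1}-g_i$ the *increments* of $g$. Define $u_i$ and the increments $\eta_i$ of $u$ in the same way. Then $S_d=f$ and $T_d=(I-P)u$. Because each $P_i$ is positive, the bilinear form
$$B(g,u)=2\sum_i\langle\xi_i,u_i\rangle=2\sum_i\langle g_{i-1},(I-P_i)P_iu_{i-1}\rangle$$
is symmetric and positive semidefinite. It vanishes for a Gibbs sampler.

Since $u=u_i+T_i$, we have $2\langle(I-P)g,u\rangle=B(g,u)+2\sum_i\langle\xi_i,T_i\rangle$. Applying this identity to the pairs $(g,g)$, $(g,u)$ and $(u,u)$, and using (5), turns (4) into
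$$\sigma_P^2=\sum_i\|\xi_i\|^2+B(g,g),\qquad\sigma_Q^2=F(\xi,\eta)+B(g,u), \tag{9}$$
together with $G(\xi,\eta)+B(g,u)-B(u,u)\ge0$. Add $\mu$ times this non-negative quantity to $\sigma_Q^2$. By (8),
$$\sigma_Q^2\le\lambda_d(\theta)\sum_i\|\xi_i\|^2+(1+\mu)B(g,u)-\mu B(u,u)\le\lambda_d(\theta)\sum_i\|\xi_i\|^2+\frac{B(g,g)}{4\theta(1-\theta)}.$$

For $d\ge2$,
$$\lambda_d(\theta)\ge M_{11}(\theta)\ge\frac{2}{3\theta(1-\theta)}, \tag{10}$$
so $\sigma_Q^2\le\lambda_d(\theta)\sigma_P^2$ for every $\theta$. For $d=1$ we have $\lambda_1(\theta)=(1+1/\theta)/2$, and at $\theta=1/\sqrt2$ both coefficients equal $\Gamma_1$. $\Box$

**Proof of Theorem 2.1, part 3:** The case $d=1$ is immediate. For $d\ge2$ the lower bound follows from part 1 and Proposition 4.1, which is proved in Section A.4.

For the upper bound take real $\xi_i$ and $\theta=1/2$. By the parallelogram law, (7) equals $S_d^2+\|\mathbf s+\mathbf s'\|^2$. Centring $(2S_0,\dots,2S_{d-1},S_d)$ at $S_d$ instead of at its average shows that this is at most $\sum_{j=0}^d\beta_j^2$, where $\beta_j=2S_j-S_d$.

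Set $\beta_{d+1}=-\beta_0=\beta_d$. The map $(\beta_0,\dots,\beta_d)\mapsto(\beta_1,\dots,\beta_d,-\beta_0)$ is orthogonal, and its eigenvalues are the $(d+1)$th roots of $-1$. This gives the discrete Wirtinger inequality (cf. Fan et al., 1955)
$$4\sum_i\xi_i^2=\sum_{j=0}^d(\beta_{j+1}-\beta_j)^2\ge4\sin^2\left(\frac{\pi}{2d+2}\right)\sum_{j=0}^d\beta_j^2,$$
which bounds $\lambda_d(1/2)$ as required. $\Box$

### A.3 Attaining the Bound

Throughout this subsection $d\ge2$. We first find real numbers which are nearly extremal in (8), and then build a Gibbs sampler whose increments imitate them.

**Lemma A.2** *For every $\varepsilon>0$ there are $\xi,\eta\in\mathbb R^d$ with $|\xi|=1$, $F(\xi,\eta)>\Gamma_d-\varepsilon$, $G(\xi,\eta)>0$, and $T_1,\dots,T_d$ all non-zero.*

**Proof:** By (10), $\lambda_d$ attains its minimum at some $\theta\in(0,1)$. The matrix (3) has positive entries, so its largest eigenvalue is simple and differentiable. Let $\xi$ be a corresponding unit eigenvector. By (7), the condition $\lambda_d'(\theta)=0$ reads $\|\mathbf s'\|=\mu\|\mathbf s\|$.

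Choose $\eta$ so that $\mathbf v=-\mathbf s-\mathbf s'/\mu$. Then $G=0$ by (6), and $F=\Gamma_d$ by (8). Among vectors $\mathbf v$ with sum zero, the set $\{G\ge0\}$ is a ball of radius $\|\mathbf s\|>0$. A small displacement into its interior, avoiding the hyperplanes $T_i=0$, completes the proof. $\Box$

A *network* consists of disjoint finite sets $\mathcal W$ of wells and $\mathcal C$ of junctions. Each junction $c$ has a mass $m_c>0$ and is joined to wells $w_1(c),\dots,w_d(c)$, not necessarily distinct. For a function $\psi$ on $\mathcal W\cup\mathcal C$, define $\nabla\psi(c)\in\mathbb R^d$ by
$$\nabla_i\psi(c)=\psi(w_{i-1}(c))-\psi(w_i(c)),\qquad w_0(c)=c.$$
The *flux* of $\psi$ at a well $w$ is
$$r(w)=-\sum_{(c,i):\,w_i(c)=w}m_c\nabla_i\psi(c).$$
The next lemma converts a network into a sampler. Each junction becomes a weighted version of the "discrete pyramid" of He et al. (2016).

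**Lemma A.3** *Let $u$ and $\psi$ be functions on a connected network, with $u=0$ on $\mathcal C$ and $u(w)r(w)>0$ for every well. Put $g=u+\psi$, and suppose that $\nabla g$ is not identically zero. Then there is a family of ergodic $d$-coordinate Gibbs samplers on a finite space, with functions $a$ and $h$, along which $\pi(a)\to0$ and*
$$\frac{\sigma_Q^2}{\sigma_P^2}\to\frac{\sum_cm_cF(\nabla g(c),\nabla u(c))}{\sum_cm_c|\nabla g(c)|^2}. \tag{11}$$

**Proof:** We construct in turn the target, an expansion of the increments, and the wrapper.

*The target.* States are elements of $(\mathcal W\cup\mathcal C)^d$. A junction $c$ is represented by $(c,\dots,c)$, with weight $\epsilon m_c$. A well $w$ is represented by a set $E_w$ of states of weight one. This set consists of all vectors which, for some $(c,i)$ with $w_i(c)=w$, have $w$ in coordinate $i$ and either $c$ or $w$ in every other coordinate. Let $\pi$ be proportional to these weights.

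An *$i$-line* is a maximal set of states which agree outside coordinate $i$. The $i$-line through $(c,\dots,c)$ contains exactly one other state $p_i(c)$, obtained by writing $w_i(c)$ in coordinate $i$. Every other $i$-line has a well symbol among its fixed coordinates, and so lies in a single $E_w$.

Each state of $E_w$ can be changed to $(w,\dots,w)$ one coordinate at a time within $E_w$. A sweep can make any single-coordinate change, or none, with positive probability. Since the network is connected, the sampler $P$ is therefore ergodic.

The entries of $P_i$ are smooth in $\epsilon$ at $\epsilon=0$. At that value, $P_i$ moves $(c,\dots,c)$ to $p_i(c)$, and the sweep $P^0$ restricted to $E_w$ is the irreducible Gibbs sampler for the uniform distribution on $E_w$.

*The increments.* Regard functions on the network as functions on the state-space which are constant on each $E_w$. If a function is within $O(\epsilon)$ of such a function $\chi$, then its $i$th increment is
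$$\nabla_i\chi(c)+O(\epsilon)\ \text{ at the junction }c,\qquad O(\epsilon)\ \text{ on the wells}. \tag{12}$$
An $i$th increment has weighted sum zero on every $i$-line. Hence the $i$th increment of $\psi$ equals $-\epsilon m_c\nabla_i\psi(c)+O(\epsilon^2)$ at $p_i(c)$, and it sums to zero over each $i$-line contained in a well. Adding the increments, we find that on $E_w$
$$(I-P)\psi=\epsilon z_1+O(\epsilon^2),\qquad\sum_{x\in E_w}z_1(x)=r(w),$$
where $z_1$ does not depend on $\epsilon$.

By irreducibility we can solve $(I-P^0)\psi_1=r(w)/|E_w|-z_1$ on each $E_w$. Set $\psi_1=0$ at the junctions, and let $z=(I-P)(\psi+\epsilon\psi_1)$. Then $z=\epsilon r(w)/|E_w|+O(\epsilon^2)$ on $E_w$. For small $\epsilon$, it follows that $uz>0$ at every state of every well.

*The wrapper.* Define $a=1$ at the junctions and $a=z/(u+z)$ on the wells. Then $0<a\le1$ and $\pi(a)=O(\epsilon)$. The function $\tilde g=u+z$ satisfies $a\tilde g=z$ everywhere. Since $\pi(z)=0$, we get $\nu(\tilde g)=0$, and so $R\tilde g=(1-a)\tilde g=u$. Consequently
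$$(I-Q)\tilde g=u+z-Pu=(I-P)(g+\epsilon\psi_1).$$
Take $h$ to be this function. Lemma A.1 applies, and (9) holds with $B=0$. By (12), when $\sigma_Q^2$ and $\sigma_P^2$ are multiplied by the total weight, they equal $\epsilon$ times the numerator and denominator of (11), up to $O(\epsilon^2)$. $\Box$

A single junction with $\nabla g=\xi$ and $\nabla u=\eta$ would give the desired ratio. However, $u(w)r(w)$ would equal $(\xi_i-\eta_i)T_i$ at its $i$th well, and only the sum of these numbers is known to be positive. We therefore superimpose many rescaled and translated junctions, so that almost every well occupies each of the $d$ positions once.

**Proof of Theorem 2.1, part 2:** The case $d=1$ was treated in Section 4.1. For $d\ge2$, take $\xi$ and $\eta$ from Lemma A.2, with $\varepsilon<1$. Consider the affine group of pairs $(e,s)$ of real numbers with $e\ne0$, under the product $(e,s)(e',s')=(ee',s+es')$. Put
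$$\zeta_i=(-T_i,\ T_i-S_i),\qquad i=1,\dots,d.$$
This group is solvable, and hence amenable as a discrete group. By the criterion of Følner (1955), for every $\delta>0$ it has a finite non-empty subset $\mathcal F$ with $|\mathcal F\zeta_i\,\triangle\,\mathcal F|\le\delta|\mathcal F|$ for all $i$.

Take the wells to be the elements of $\bigcup_i\mathcal F\zeta_i$, and let $u(w)$ and $\psi(w)$ be the two components of $w$. For each $(e,s)\in\mathcal F$ introduce a separate junction $c$, with
$$m_c=e^{-2},\qquad u(c)=0,\qquad\psi(c)=s,\qquad w_i(c)=(e,s)\zeta_i.$$
Then $\nabla u(c)=e\eta$, $\nabla\psi(c)=e(\xi-\eta)$ and $\nabla g(c)=e\xi$. Each such junction contributes $F(\xi,\eta)$ to the numerator of (11) and $1$ to the denominator.

The pair $(c,i)$ contributes
$$(-eT_i)\cdot(-e^{-2})\cdot e(\xi_i-\eta_i)=(\xi_i-\eta_i)T_i$$
to $u(w)r(w)$ at $w=w_i(c)$, and a well receives at most one contribution for each $i$. Thus $u(w)r(w)=G(\xi,\eta)/2>0$ at every well in $\bigcap_i\mathcal F\zeta_i$.

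Each remaining well lies in some $\mathcal F\zeta_i\,\triangle\,\mathcal F$, so there are at most $d\delta|\mathcal F|$ of them. Let $C=1+\sum_i|(\xi_i-\eta_i)T_i|$. To each such well $w$ attach a new junction $c$, with
$$w_1(c)=\dots=w_d(c)=w,\qquad m_c=C/u(w)^2,\qquad u(c)=0,\qquad\psi(c)=\psi(w)-u(w).$$
Here $\nabla u(c)=\nabla\psi(c)=(-u(w),0,\dots,0)$. The new junction adds $C$ to $u(w)r(w)$, making it positive, and adds $4C$ to both sums in (11). The ratio in (11) is now at least $F(\xi,\eta)/(1+4Cd\delta)$, which exceeds $\Gamma_d-\varepsilon$ for small $\delta$.

Finally, connect the network by adding, for each pair of wells, a junction joined to both, with $u(c)=\psi(c)=0$. If these junctions have sufficiently small masses, all the strict inequalities survive. Lemma A.3 completes the proof. $\Box$

### A.4 Analysis of the Regression Example

**Proof of Proposition 4.1:** We use the correspondence between normal Gibbs samplers and Gauss-Seidel iteration (Roberts and Sahu, 1997). Write $\ell_v(x)=v^T\Lambda x$, so that $\langle\ell_v,\ell_{v'}\rangle=v^T\Lambda v'$. With $e_i$ the $i$th unit vector,
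$$(I-P_i)\ell_v=\Lambda_{ii}^{-1}(\Lambda v)_i\,\ell_{e_i}.$$
Let $L$ be the lower triangle of $\Lambda$, including the diagonal, and let $K=L^{-1}\Lambda$. It follows that the increments of $\ell_v$ are $(Kv)_i\ell_{e_i}$, and that $(I-P)\ell_v=\ell_{Kv}$.

Here $f=\ell_b$, and $R$ is multiplication by $1-k$ on $L_0^2$. With $\kappa=k/(1-k)$, the functions in Lemma A.1 are $g=\ell_{K^{-1}b}$ and $u=\ell_{(\kappa I+K)^{-1}b}$. By (9),
$$\sigma_P^2=\sum_i\Lambda_{ii}b_i^2,\qquad\sigma_Q^2=b^T\Lambda b-2\sum_{i<j}\Lambda_{ij}b_i\eta_j,\qquad\eta=K(\kappa I+K)^{-1}b.$$
For all $\epsilon,\delta\ge0$ and $v\ne0$,
$$2v^TLv=v^T\Lambda v+\sum_i\Lambda_{ii}v_i^2>0. \tag{13}$$
So $\kappa L+\Lambda$ remains invertible at $\delta=0$, and the first limit is taken by setting $\delta=0$.

For $\epsilon>0$, $K$ then has kernel $\mathcal N=\{\mathbf 1,b\}^\perp$ and range $L^{-1}\mathcal N^\perp$. These subspaces are complementary by (13). As $k\to0$, $\eta$ therefore tends to the unique solution of
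$$\eta-b\in\mathcal N,\qquad L\eta\perp\mathcal N. \tag{14}$$
By (13) this linear system is also non-singular at $\epsilon=0$, so the last limit is found by solving it there. At that value $(L\eta)_j=\eta_1+\dots+\eta_j=T_j$.

Let $\vartheta=\pi/(2d)$, and consider
$$\eta_j=b_j+\cot\vartheta\,\cos((2j-1)\vartheta)=\frac{\cos((2j-2)\vartheta)}{\sin\vartheta},\qquad T_j=\frac1{2\sin\vartheta}+\frac{b_j}{2\sin^2\vartheta}.$$
The reflection $j\mapsto d+1-j$ changes the sign of $\eta-b$ and fixes $\mathbf 1$ and $b$, so $\eta-b\in\mathcal N$. The formula for $T_j$ gives the second condition in (14).

Since $\sum b_j=T_d=1/\sin\vartheta$, identity (5) shows that the limit of $\sigma_Q^2$ is
$$F(b,\eta)=2\sum_jb_jT_j-T_d^2=|b|^2/\sin^2\vartheta.$$
The limit of $\sigma_P^2$ is $|b|^2$. $\Box$

### A.5 Hitting and Relaxation Times

Given the path $\{X_t\}$, mark each time $t\ge1$ independently with probability $a(X_t)$, and let $N$ be the first marked time. We may take $Z_t=X_t$ for $t<N$, and let $\{Z_t\}$ start afresh from $\nu$ at time $N$. A tour has the law of $(X_0,\dots,X_{N-1})$ with $X_0\sim\nu$.

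**Proof of Theorem 3.3:** We begin with a form of Kac's formula (cf. Douc et al., 2022). Let $D(x,dy)=P(x,dy)(1-a(y))$. Then $\pi(a)\nu=\pi-\pi D$, so
$$\pi(a)\sum_{t<n}\nu D^t=\pi-\pi D^n.$$
The total mass of $\pi D^n$ is $\Pr_\pi(N>n)$. This tends to zero, because $\sum_ta(X_t)=\infty$ almost surely by Poincaré recurrence. Hence $\sum_t\nu D^t=\pi/\pi(a)$. It follows that $\mathbb E_\nu N=1/\pi(a)$ and
$$\Pr\nolimits_\nu(X_N\in dy)=\sum_t(\nu D^tP)(dy)\,a(y)=\nu(dy).$$

Assume $H<\infty$ and put $m(x)=\mathbb E_x^P\tau_A$. Expectations without a superscript refer to the marked chain $\{X_t\}$. The Markov property at $N$ gives
$$m(x)=\mathbb E_x(\tau_A\wedge N)+\mathbb E_x[m(X_N);\,N\le\tau_A].$$
Integrate against $\nu$ and use $\nu(m)=\mathbb E_\nu m(X_N)$. With $q=\Pr_\nu(\tau_A<N)$, we obtain
$$\mathbb E_\nu(\tau_A\wedge N)=\mathbb E_\nu[m(X_N);\,\tau_A<N]\le Hq.$$
Here $q>0$, since otherwise the left side would be at least one.

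The tours are independent and each meets $A$ with probability $q$. So Wald's identity gives $\mathbb E_\nu^Q\tau_A=\mathbb E_\nu(\tau_A\wedge N)/q\le H$. From a general starting point,
$$\mathbb E_x^Q\tau_A\le\mathbb E_x(\tau_A\wedge N)+\mathbb E_\nu^Q\tau_A\le m(x)+H.\qquad\Box$$

**Proof of Theorem 3.4:** We observe the chains at a geometric time, a device used for non-reversible relaxation times by Hermon (2023). Assume $\gamma=\gamma(P)>0$. Start the coupled chains from $\pi$, and let $J$ be independent of them with $\Pr(J=n)=\gamma(1+\gamma)^{-n-1}$, $n\ge0$. We claim that, for every $f\in L_0^2$,
$$\mathbb E(f(X_J)-f(X_0))^2\le2\,\mathbb E(f(Z_J)-f(Z_0))^2. \tag{15}$$

On $\{J<N\}$ the two differences agree. Condition on $\{J\ge N\}$. Both $X_J$ and $Z_J$ have law $\pi$ and they agree off this event, so they have the same conditional law. The two differences therefore have the same conditional mean. Since $J$ is memoryless, $Z_J$ is conditionally independent of $Z_0=X_0$. Thus the conditional variances satisfy
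$$\operatorname{Var}(f(X_J)-f(X_0))\le2\operatorname{Var}f(X_J)+2\operatorname{Var}f(X_0)=2\operatorname{Var}(f(Z_J)-f(Z_0)),$$
which proves (15).

Let $\Delta$ be either $I-P$ or $I-Q$. The corresponding chain, observed at time $J$, has kernel $\gamma(\gamma I+\Delta)^{-1}$. The relation $f=(\gamma I+\Delta)g$ is a bijection of $L_0^2$, and the mean squared difference in (15) equals $2\langle f,\Delta g\rangle$. For $\Delta=I-P$,
$$2\langle f,\Delta g\rangle-\|f\|^2=\|\Delta g\|^2-\gamma^2\|g\|^2\ge0.$$
So the left side of (15) is at least $\|f\|^2$ for every $f$. For $\Delta=I-Q$ and any $g\in L_0^2$, it follows that
$$0\le4\langle f,\Delta g\rangle-\|f\|^2=3\|\Delta g\|^2+2\gamma\langle g,\Delta g\rangle-\gamma^2\|g\|^2\le(3\|\Delta g\|-\gamma\|g\|)(\|\Delta g\|+\gamma\|g\|).$$
Hence $\|\Delta g\|\ge\gamma\|g\|/3$. $\Box$

## References

Aldous, D. and Fill, J. A. (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

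Andrieu, C. (2015). A note on one of the Markov chain Monte Carlo novice's questions. arXiv:1504.03467.

Brockwell, A. E. and Kadane, J. B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *Journal of Computational and Graphical Statistics*, 14, 436–458. (Our numbering follows the report of December 2002.)

Chatterjee, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

Douc, R., Durmus, A., Enfroy, A. and Olsson, J. (2022). Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.

Eberle, A. and Lörler, F. (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

Fan, K., Taussky, O. and Todd, J. (1955). Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik*, 59, 73–90.

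Følner, E. (1955). On groups with full Banach mean value. *Mathematica Scandinavica*, 3, 243–254.

Gilks, W. R., Roberts, G. O. and Sahu, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. *Journal of the American Statistical Association*, 93, 1045–1054.

He, B., De Sa, C., Mitliagkas, I. and Ré, C. (2016). Scan order in Gibbs sampling: models in which it matters and bounds on how much. arXiv:1606.03432.

Hermon, J. (2023). Relaxation times are stationary hitting times of large sets. Preprint.

Kwon, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6, 113–119.

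Maire, F., Douc, R. and Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. *Annals of Statistics*, 42, 1483–1510.

Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, 90, 233–241.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, 60, 607–612.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society, Series B*, 59, 291–317.

Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. *Annals of Applied Probability*, 8, 1–9.

Wang, A. Q., Pollock, M., Roberts, G. O. and Steinsaltz, D. (2021). Regeneration-enriched Markov processes with application to Monte Carlo. *Annals of Applied Probability*, 31, 703–735.
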